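\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemm}{Lemma}
\newtheorem{Pro}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{On the Hardness of Age-Optimal Status Updating under Partial Battery Knowledge in Energy Harvesting IoT Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider an energy harvesting network in which an edge node commands at most $N$ of $K$ sensors per slot and learns their battery levels only from the updates it receives. For this network, Hatami, Leinonen, and Codreanu stated an optimality gap of order $K^{-1/2}$ for their relax-then-truncate policy and asserted, without a reduction, that exact optimization is PSPACE-hard. We prove this hardness for the optimal cost, and we limit how far any efficient method can reduce the gap. Our networks have unit batteries, a request in every slot, harvesting rates given in binary, any fixed age cap $\Delta^{\max}\ge2$, and either $N=1$ or any fixed rational ratio $N/K<1/\Delta^{\max}$. For every $\delta>0$, computing the optimal average age of information within $2^{-K^\delta}$ is PSPACE-hard, and computing it within $K^{-1-\delta}$ is NP-hard. For such networks with $\Delta^{\max}=2$, both statements are tight: the problem is in PSPACE, and a gap of $(3+\ln K)/K$ is attainable in polynomial time. In that case, the hardness is due entirely to partial battery knowledge, since a fixed priority rule is optimal when the battery levels are known.
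\end{abstract}

\section{Introduction}
Many Internet of Things (IoT) applications rely on \textit{energy harvesting} (EH) sensors to keep remote users informed, with freshness measured by the \textit{age of information} (AoI). A gateway that schedules such sensors seldom knows their current battery levels, and a command sent to an empty sensor wastes radio resources. It is therefore important to know how close to optimal a tractable scheduler can be.

The work \cite{exact} introduced the relax-then-truncate approach for on-demand AoI under exact battery knowledge. The works \cite{source,journal} extended it to \textit{partial battery knowledge}; see also \cite{wu}. For $K$ sensors and $N=\Gamma K$ commands per slot, \cite{source} states the optimality gap $\Delta^{\max}/(\Gamma\sqrt K)$. It also calls the exact problem PSPACE-hard because its state and action spaces grow exponentially. However, large spaces alone do not imply hardness, and the classical theorem for restless bandits \cite{pt} uses arms designed by the reduction.

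The closest hardness results concern perpetual scheduling. Scheduling tasks with exact periods is NP-hard \cite{barnoy}, and NP-hardness is known for several bandit models with delay-dependent rewards \cite{gms,cella}. Pinwheel scheduling, where each task has a maximum gap between services, was recently shown to be NP-hard \cite{km} and then PSPACE-complete \cite{fotakis}. Such results carry over to recharging bandits \cite{ki}, where the reward is an arbitrary concave function of the gap $\ell$, by using rewards such as $\min\{\ell,a\}$. An EH sensor does not offer this freedom. With a unit battery and harvesting rate $\lambda$, a command succeeds with probability $1-(1-\lambda)^\ell$. This family has one parameter and is strictly concave for $0<\lambda<1$, so at most \textit{two consecutive} gap lengths are optimal at a given price per command.

We show that two gap lengths suffice to encode polynomial-space computation. It follows that computing the optimal cost in the model of \cite{source} is PSPACE-hard, already with unit batteries, permanent requests, and any fixed age cap. This part uses exponentially small rates and accuracy. With inverse-polynomial rates, accuracy $K^{-1-\delta}$ is NP-hard, so the exponent $1/2$ in \cite{source} cannot be raised above $1$ by a method whose cost can be evaluated in polynomial time, unless $\mathrm{P}=\mathrm{NP}$. Both results hold for $N=1$ and for every fixed rational $\Gamma<1/\Delta^{\max}$ (Theorem~\ref{thm:main}).

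For $\Delta^{\max}=2$, our networks reduce to the unit-buffer multiple-access channel of Itai and Rosberg \cite{ir}, for which we know of no earlier hardness result. For this case, we use standard arguments to show that the problem is in PSPACE, that the exponent $1$ is attained up to a logarithmic factor, and that exact battery knowledge makes the control problem easy. Our proofs use neither \cite{fotakis} nor the gap stated in \cite{source}.

\section{System Model and Problem Formulation}
\subsection{Network Model}
We follow \cite{source}. There are $K$ sensors, and time is slotted. In slot $t$, the status of sensor $k$ is requested ($r_k(t)=1$) with probability $p_k$, and the sensor harvests one energy unit ($e_k(t)=1$) with probability $\lambda_k\in[0,1]$. All these binary variables are independent. The edge node chooses commands $a_k(t)\in\{0,1\}$ with $\sum_k a_k(t)\le N$. A commanded sensor sends an update ($d_k(t)=1$) if its battery level $b_k(t)$ is positive; in all other cases $d_k(t)=0$. With battery capacity $B$ and age cap $D\triangleq\Delta^{\max}$, the battery level and the AoI evolve as
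\begin{align}
b_k(t+1)&=\min\{b_k(t)+e_k(t)-d_k(t),B\},\label{eq:battery}\\
\Delta_k(t+1)&=\min\{(1-d_k(t))\Delta_k(t)+1,D\}.
\end{align}

\subsection{Partial Battery Knowledge}
The edge node observes the requests and the received updates, each of which reports the sender's battery level. A policy $\pi$ is any rule, possibly randomized, that maps the observed history to commands. The initial state is arbitrary, and we need no unichain assumption.

\subsection{Problem Formulation}
The average on-demand AoI and its optimal value are
\begin{equation}
\bar C_\pi\triangleq\limsup_{T\to\infty}\frac1{KT}\sum_{t=1}^T\sum_{k=1}^K\E_\pi[r_k(t)\Delta_k(t+1)],\qquad \bar C^\star\triangleq\inf_\pi\bar C_\pi .
\end{equation}
We study the problem of computing $\bar C^\star$ within an additive error $\epsilon$. The sensors are listed individually, and their rates are rational numbers written in binary.

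\textit{From now on, $B=1$ and $p_k=1$ for all $k$.} Hardness for this special case implies hardness for the general model. It is convenient to call $D-\Delta_k(t+1)$ the \textit{saving} of sensor $k$ in slot $t$, and to define the \textit{gain} $U_\pi\triangleq K(D-\bar C_\pi)$ and the optimal gain $U^\star\triangleq K(D-\bar C^\star)$.

\section{Two-Gap Scheduling: A PSPACE-Hard Problem}\label{sec:two}
We begin with a deterministic problem. An instance of \textit{two-gap scheduling} is a list of tasks. Task $k$ has a gap set $G_k$, which is either $\{\tau_k\}$ (a \textit{rigid} task) or $\{\tau_k,\tau_k+1\}$, where $\tau_k\ge 2$ is written in binary. A \textit{schedule} gives each task a bi-infinite sequence of integer service times with consecutive differences in $G_k$, such that service times of different tasks are \textit{at least two apart}. The instance is \textit{feasible} if it has a schedule.

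We first formulate a hard recoloring problem. We then build tasks whose schedules simulate recolorings, and we prove both directions of the correspondence. The constant $D\ge2$ is fixed throughout.

\subsection{Recoloring Formulation}
We use the following result \cite{gkmp}. Given a CNF formula with at most three literals per clause and two satisfying assignments $\alpha,\alpha'$, it is PSPACE-complete to decide whether they are \textit{connected}, i.e., joined by a sequence of satisfying assignments in which one variable changes at a time.

A coloring of the vertices of a graph by $+$ and $-$ is \textit{valid} if no triangle is monochromatic. A \textit{path} is a sequence of valid colorings in which one vertex \textit{flips} at a time. The next lemma is a variant of the hardness of not-all-equal reconfiguration \cite{nae}, with the extra structure that we need.

\begin{lemm}\label{lem:graph}
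From the formula and $\alpha,\alpha'$, one can construct in polynomial time a graph $H$ with six distinguished vertices $o_1,o_2,x,x',y,y'$ such that:
\begin{enumerate}
\item[(a)] The edges among these vertices are exactly $o_1o_2$, $xx'$, $yy'$, and $o_ix'$, $o_iy'$ for $i=1,2$.
\item[(b)] Along any path, $o_1$ and $o_2$ keep one common color, and $x'$ and $y'$ keep the other color.
\item[(c)] The assignments $\alpha,\alpha'$ are connected if and only if some path with $o_1=+$ leads from a coloring with $x=+$ to a coloring with $y=+$.
\end{enumerate}
\end{lemm}
\begin{proof}
We may assume that each clause has two or three literals on distinct variables, since a unit clause $(l)$ can be replaced by $(l\vee z)\wedge(l\vee\neg z)$ with a new variable $z$. Add variables $x,y$, a clause $(\neg x\vee l)$ for each literal $l$ true under $\alpha$, and a clause $(\neg y\vee l)$ for each literal $l$ true under $\alpha'$. Then $\alpha,\alpha'$ are connected if and only if, in the new formula, a solution with $x$ true is connected to a solution with $y$ true.

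Take disjoint triangles $A_1,A_2$, a vertex $o$ joined to all six of their vertices, and adjacent vertices $o_1,o_2$, where $o_i$ is joined to all of $A_i$. A \textit{true constant} is a new vertex joined to all of $A_1$. A \textit{false constant} is a new vertex joined to $o_1$ and $o_2$. Add the following triangles, with a new constant for each use.
\begin{enumerate}
\item For each variable $v$: the literal vertices $v$ and $\neg v$, and a false constant.
\item For each clause: one new \textit{witness} per literal, plus a false constant if there are only two literals.
\item For each witness of a literal $l$: the witness, the literal vertex $\neg l$, and a true constant.
\end{enumerate}
Any other triangle lies in a $4$-clique containing $A_1$ or $A_2$, or consists of $o_1,o_2$, and a false constant. Let $x',y'$ be the false constants in the type-1 triangles of $x,y$. This gives (a).

In a valid coloring, a $4$-clique has two vertices of each color, and none of them can flip. Hence $o,o_1,o_2$, and the true constants share a color that is fixed along a path, and the false constants have the other color. This gives (b).

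For (c), consider a valid coloring with $o_1=+$, and declare $v$ true if the vertex $v$ is $+$. Each clause has a $+$ witness, say of $l$. By type 3, the vertex $\neg l$ is $-$, and by type 1, the vertex $l$ is $+$. Thus the assignment satisfies the formula, and a path of colorings gives a path of solutions.

Conversely, represent a solution as follows. Color each $A_i$ by $(+,-,-)$. Give $+$ to $o,o_1,o_2$, the true constants, the true literals, and one witness of a true literal in each clause. Give $-$ to all remaining vertices. This coloring is valid. Suppose that the next solution differs in $v$. Every clause has a literal that is true in both solutions. Move the $+$ witness to that literal, switching the new witness to $+$ before switching the old one to $-$. All witnesses of $v$ and $\neg v$ are now $-$. Switch the $-$ vertex among $v,\neg v$ to $+$, and then the other one to $-$. All these colorings are valid, and the last one represents the next solution.
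\end{proof}

\subsection{Task Construction}\label{sec:construction}
Let $V$ be the vertex set of $H$, and let $h=|V|+1$. Add a vertex $u$ joined to the six distinguished vertices. We call the elements of $V\cup\{u\}$ \textit{tokens}. Add also a clique of $15$ \textit{markers} with no edges to the tokens.

In this enlarged graph, choose a prime $q_v\equiv3\pmod5$ for each vertex $v$ and a prime $q_{vw}\equiv1\pmod5$ for each nonadjacent pair $\{v,w\}$. All these primes are distinct and exceed $\max\{100h,D\}$. By the prime number theorem for arithmetic progressions, they can be chosen of polynomial size. Define
\begin{equation}
\sigma_v=q_v\prod_{w}q_{vw}\quad(v\ne u),\qquad S=\prod_{v\in V}\sigma_v,
\end{equation}
where $w$ ranges over the nonneighbors of $v$. Let $Q$ be the least power of two above $S$. Let $\sigma_u=q_u^{4j+1}\prod_wq_{uw}$, with the least $j\ge0$ such that
\begin{equation}\label{eq:slow}
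\sigma_u\ge 2^h\cdot5QS .
\end{equation}
Every $\sigma_v$ is odd and congruent to $3$ modulo $5$. Moreover, $\sigma_v$ and $\sigma_w$ are coprime exactly when $v$ and $w$ are adjacent.

Let $d$ be the least power of two with $d\ge D$; note that $d\le Q$. The tasks are:
\begin{enumerate}
\item for each token $v$, a task with gaps $\{\tau_v,\tau_v+1\}$, where $\tau_v=(64\sigma_v-2)/5$;
\item for each marker $v$, a rigid task with gap $32\sigma_v$;
\item rigid \textit{dividers}: $d-1$ with gap $32d$, and one with each of the gaps $64d,128d,\dots,64Q$.
\end{enumerate}
All numbers have polynomially many bits, and the construction takes polynomial time.

The idea is as follows. The markers align the dividers, which then occupy all multiples of $32$ except for rare openings. A token can drift only slowly, so it stays on one side of the dividers until it reaches an opening. Its side is its color. Three mutually adjacent tokens must eventually appear at the same divider, where each side has space for only two of them. Finally, the rare services of $u$ force $x=+$ at some times and $y=+$ at others.

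\subsection{From Schedules to Recolorings}
\begin{lemm}\label{lem:structure}
Every schedule of the constructed instance can be translated so that the following holds. Each token $v$ has a residue class modulo $\sigma_v$, whose elements we call its checkpoints. For each checkpoint $c$, the token has a service time $64c+z_v(c)$, where
\begin{equation}\label{eq:z}
|z_v(c)|\le5,\qquad -2\le z_v(c+\sigma_v)-z_v(c)\le3,\qquad |z_v(c)|\ge2\ \text{ if } Q\nmid c .
\end{equation}
\end{lemm}
\begin{proof}
A rigid task occupies a residue class. The differences between the service times of two rigid tasks fill a residue class modulo the greatest common divisor of their gaps. This divisor is $32$ for two markers, and also for a marker and a divider. Hence the markers and any one divider give $16$ points of $\Z/32\Z$ at pairwise cyclic distance at least two. These points must form a parity class, so the markers determine the divider's residue. After a translation, all dividers therefore lie in $32\Z$.

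The dividers are disjoint. The first $d-1$ leave one class modulo $32d$ free, the next leaves one class modulo $64d$ free, and so on. After another translation, the dividers occupy exactly $32\Z\setminus64Q\Z$.

Let $(t_i)_{i\in\Z}$ be the service times of a token $v$, and let $\xi_i=t_i-64\sigma_vi/5$. Then
\begin{equation}\label{eq:drift}
\xi_{i+1}-\xi_i\in\{-2/5,\,3/5\},\qquad -2\le\xi_{i+5}-\xi_i\le3 .
\end{equation}
Let $j$ be odd and $i\equiv-j\pmod 5$. Since $2\sigma_v\equiv1\pmod 5$, the number $32(j+2\sigma_vi)/5$ is an odd multiple of $32$, so it is occupied by a divider. Its distance from $t_i$ is $|\xi_i-32j/5|$, which is thus at least two. By \eqref{eq:drift}, the sign of $\xi_i-32j/5$ is the same for all $i\equiv-j\pmod5$.

This sign is positive for very negative $j$ and negative for very large $j$. Choose $m$ such that it is positive for $j=2m-1$ and negative for $j=2m+1$. For $i\equiv-2m\pmod5$, we obtain
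\[
\xi_{i+1}-64m/5\ge-22/5,\qquad \xi_{i-1}-64m/5\le22/5 .
\]
By \eqref{eq:drift}, $|\xi_i-64m/5|\le5$. For these $i$, the number $c=(m+\sigma_vi)/5$ is an integer, it runs through a class modulo $\sigma_v$, and $t_i-64c=\xi_i-64m/5$. This gives the first two relations in \eqref{eq:z}. The third holds because $64c$ is occupied by a divider when $Q\nmid c$.
\end{proof}

\begin{lemm}\label{lem:sound}
If the constructed instance is feasible, then $\alpha,\alpha'$ are connected.
\end{lemm}
\begin{proof}
For $e\in\Z$, let \textit{epoch} $e$ be the set of integers strictly between $eQ$ and $(e+1)Q$. It has $Q-1\ge S$ elements, so it contains a checkpoint of every $v\in V$. By \eqref{eq:z}, $z_v$ has a constant sign on the checkpoints in the epoch. Denote this sign by $\chi_e(v)$.

The three moduli of a triangle of $H$ are pairwise coprime, and their product is at most $S$. By the Chinese remainder theorem (CRT), its tokens have a common checkpoint in every epoch. Neither $\{2,\dots,5\}$ nor $\{-5,\dots,-2\}$ contains three points at pairwise distance at least two. Hence $\chi_e$ is valid.

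Suppose that $\chi_{e-1}(v)\ne\chi_e(v)$. By \eqref{eq:z}, $eQ$ is a checkpoint of $v$. Moreover, $|z_v(eQ)|\le1$ for a change from $-$ to $+$, and $z_v(eQ)=0$ for a change from $+$ to $-$. A change of the second kind would collide with any other change. Thus either at most one vertex changes, or all changes are from $-$ to $+$. In the latter case, perform them one at a time. Each intermediate coloring is valid, because its $+$ vertices are $+$ in $\chi_e$ and its $-$ vertices are $-$ in $\chi_{e-1}$. Consequently, any two of the colorings $\chi_e$ are joined by a path. By Lemma~\ref{lem:graph}(b), after renaming the colors if necessary, all of them have $o_1=o_2=+$ and $x'=y'=-$.

Since $\sigma_u$ is odd, $u$ has $Q-1$ consecutive checkpoints that are not divisible by $Q$. On them, $z_u$ has a constant sign, which we call the color of $u$. For each triangle $\{u,v,w\}$, one of these checkpoints is also a checkpoint of $v$ and $w$, by the CRT and $\sigma_v\sigma_w\le Q-1$. In the epoch containing it, the three colors are not all equal. The triangle $\{u,o_1,o_2\}$ shows that $u$ has color $-$. The triangles $\{u,x,x'\}$ and $\{u,y,y'\}$ then show that $x=+$ in some epoch and $y=+$ in some epoch. Lemma~\ref{lem:graph}(c) concludes the proof.
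\end{proof}

\subsection{From Recolorings to Schedules}
\begin{lemm}\label{lem:complete}
If $\alpha,\alpha'$ are connected, then the constructed instance is feasible.
\end{lemm}
\begin{proof}
Let $\chi^0,\dots,\chi^L$ be a path as in Lemma~\ref{lem:graph}(c), with $L<2^{h-1}$. Let the dividers occupy $32\Z\setminus64Q\Z$.

\textit{1) Seats and rooms.} Define $\beta:\Z\to\Z$ by
\[
(\beta(0),\dots,\beta(4))=(2,8,14,20,27),\qquad\beta(j+5)=\beta(j)+32 .
\]
For every token $v$,
\begin{equation}\label{eq:beta}
\beta(j+2\sigma_v)-\beta(j)=
\begin{cases}\tau_v,&j\equiv0,1,2\pmod5,\\ \tau_v+1,&j\equiv3,4\pmod5.\end{cases}
\end{equation}
\textit{Seat} $j$ is the interval $[\beta(j),\beta(j)+2]$, and \textit{room} $m$ is the interval $[\beta(2m-1),\beta(2m)+2]$. In room $m$, seat $2m-1$ represents $-$ and seat $2m$ represents $+$.

Distinct seats are at least four apart, and so are distinct rooms. Every seat is at distance at least two from $32\Z$. The same holds for the whole room $m$ unless $5\mid m$, in which case the only nearby multiple of $32$ is $64m/5$. Finally,
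\begin{equation}\label{eq:room}
\beta(2m-1)-64m/5\in[-28/5,-22/5],\qquad\beta(2m)-64m/5\in[4/5,2].
\end{equation}

\textit{2) Phases.} Token $v$ will be served once in each room $m\equiv m_v\pmod{\sigma_v}$; we say that it \textit{visits} these rooms. Choose the phases so that, for all nonadjacent tokens $w,w'$,
\begin{equation}\label{eq:phase}
m_{w'}-m_w\not\equiv i\sigma_v\pmod{q_{ww'}}\qquad\text{for all }v\in V,\ |i|\le10 .
\end{equation}
This excludes at most $21h<q_{ww'}$ residues. Different pairs use different primes, so the CRT provides such phases. By the case $i=0$, tokens that visit a common room are adjacent.

\textit{3) Timing of the flips.} A \textit{quiet opening} for $v\in V$ is a room $m$ visited by $v$ such that $5Q\mid m$ and no other token of $V$ visits any of the rooms $m+i\sigma_v$, $|i|\le20$. The last condition holds if, for each $w\in V\setminus\{v\}$, the index $m$ avoids $41$ residues modulo $q_w$. The moduli $5Q$, $\sigma_v$, and these $q_w$ are pairwise coprime, and their product divides $5QS$. Hence any $5QS$ consecutive rooms contain a quiet opening for $v$.

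Give $u$ the color $-$ permanently. To each room visited by $u$, assign the coloring $\chi^0$ if $x$ or $x'$ visits that room, and $\chi^L$ otherwise. When two successive rooms of $u$ receive different colorings, traverse the path between them, forward or backward. To do so, divide the rooms in between into blocks of $5QS$ rooms, and perform the $i$th flip in block $2i$, at a quiet opening of the flipping vertex. By \eqref{eq:slow}, there are enough blocks to keep all flips at least $5QS$ rooms away from each other and from the rooms of $u$. Every room now has a valid coloring of $H$ in force. Since $5QS>20S$, a token is alone in every room that it visits within $20$ visits of one of its own flips.

\textit{4) Meetings are isolated.} Two tokens \textit{meet} in a room if both visit it and have the same color there. We claim that two distinct meetings of a token $v\in V$ are more than $10$ of its visits apart.

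Suppose instead that $v$ meets $w$ in room $m$ and $w'$ in room $m'=m+i\sigma_v$, where $|i|\le10$. If $w=w'$, then $\sigma_w\mid i\sigma_v$. Coprimality gives $i=0$, so the two meetings are the same. If $w\ne w'$, then $w,w'$ are adjacent by \eqref{eq:phase}, and $\{v,w,w'\}$ is a triangle. By Step 3, $v$ has the same color in rooms $m$ and $m'$. There are two cases.

If $u\notin\{w,w'\}$, note that at most one flip occurs between the two rooms, because $|m-m'|\le10S$. Thus $w$ or $w'$ keeps its color, and the triangle is monochromatic in one of the two colorings. This is a contradiction.

If, say, $w=u$, then the same coloring is in force in both rooms, and $v,w'$ are both $-$. By Lemma~\ref{lem:graph}(a) and (b), $\{v,w'\}$ is $\{x,x'\}$ or $\{y,y'\}$. In the first case, $x$ or $x'$ visits room $m$, so the coloring is $\chi^0$ and $x=+$. In the second case, neither $x$ nor $x'$ visits room $m$, as they are not adjacent to $v$, so the coloring is $\chi^L$ and $y=+$. Both are contradictions, and the claim follows. In particular, at most two tokens share a seat.

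\textit{5) Service times of the tokens.} By default, a token is served at the left endpoint of the seat that represents its color. By \eqref{eq:beta}, its gaps are legal while its color is constant. We make two kinds of changes.

First, for each meeting, choose one participant $v\in V$. By \eqref{eq:beta} and $2\sigma_v\equiv1\pmod5$, any five consecutive default gaps comprise three of length $\tau_v$ and two of length $\tau_v+1$. Lengthen by one two of the short gaps among the five before the meeting, and shorten by one the two long gaps among the five after it. The token stays inside its seats, and at the meeting it is at the right endpoint. By Step 4, these changes do not overlap, and the other participant is at the left endpoint, two slots away.

Second, suppose that $v$ flips in room $m$. For $|i|\le14$, serve it in room $m_i=m+i\sigma_v$ at the median of
\[
\beta(2m_i-1),\qquad\beta(2m_i),\qquad 64m/5+i\ell,
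\]
where $\ell=\tau_v+1$ for a flip to $+$ and $\ell=\tau_v$ for a flip to $-$. All three integer sequences have increments in $\{\tau_v,\tau_v+1\}$, so their median does too. Relative to $64m_i/5$, the third sequence equals $3i/5$ or $-2i/5$, respectively. By \eqref{eq:room}, the median agrees with the old default at $i=-14$ and with the new default at $i=14$.

The median always lies in room $m_i$, where $v$ is alone. It could be near a divider only if $5\mid i$. For $i=0$, the time $64m/5\in64Q\Z$ is free. For the other multiples of $5$, all three terms are at distance at least two from $64m_i/5$. By Step 3, these changes do not overlap with those made for meetings. Thus the tokens have legal gaps and are at distance at least two from each other and from the dividers.

\textit{6) Markers.} Give the markers the residues $2,4,\dots,30$ modulo $32$. This separates them from each other and from the dividers. By the CRT, we may also require the service times $t$ of marker $v$ to satisfy $5t\equiv64m_w+50\pmod{q_{vw}}$ for every token $w$. If such a $t$ were within one slot of a service of $w$ in room $m$, then \eqref{eq:room} would give $|5t-64m|\le33$. This contradicts $5t-64m\equiv50\pmod{q_{vw}}$, since $q_{vw}>100$.
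\end{proof}

\subsection{Hardness of Two-Gap Scheduling}
We call an instance \textit{admissible} if all its gaps are at least $D$ and some rigid task has a gap that is a power of two. Part (b) below adapts the known coloring reduction for exact periods \cite{barnoy}.

\begin{Pro}\label{pro:two}
Deciding the feasibility of admissible instances is (a) PSPACE-hard, and (b) NP-hard even if all tasks are rigid and all gaps are polynomially bounded.
\end{Pro}
\begin{proof}
The instance of Section~\ref{sec:construction} is admissible, so Lemmas~\ref{lem:sound} and~\ref{lem:complete} give (a).

For (b), it is NP-complete to decide whether the vertices of a cubic graph can be partitioned into at most $m$ cliques \cite{cubic}. Add at least one isolated vertex, increasing $m$ by one for each, until $m$ is a power of two with $m\ge D$. Assign distinct odd primes $q_e$ to the edges, and give vertex $v$ the rigid gap $2m\prod_{e\ni v}q_e$. This instance is admissible, and its gaps are polynomially bounded.

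The gaps of nonadjacent vertices have greatest common divisor $2m$. In a schedule, the vertices with residue $2j$ or $2j+1$ modulo $2m$ therefore form a clique, for each $j=0,\dots,m-1$. Conversely, given a partition, give clique $j$ the residue $2j$ modulo $2m$, and give the two ends of each edge $e$ different residues modulo $q_e$. All service times are then even and distinct.
\end{proof}

\section{Hardness of Age-Optimal Status Updating}
We now turn tasks into sensors. We first express the gain through the gaps between commands. We then choose each harvesting rate so that, at a common Lagrange multiplier, exactly the prescribed gaps are optimal. The Lagrangian bound is then attained, up to rounding, if and only if the tasks can be scheduled.

\subsection{Gain in Terms of Command Gaps}
Let $R=D(D-1)/2$ and $f_\lambda(\ell)=1-(1-\lambda)^\ell$. Define
\begin{equation}
w_\lambda(\ell)=Rf_\lambda(\ell)\quad(\lambda<1),\qquad w_1(\ell)=\sum_{i=1}^{\ell}\max\{D-i,0\}.
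\end{equation}
For a horizon $T$, add fictitious commands to each sensor in slots $0$ and $T+1$. The gaps between its consecutive commands then sum to $T+1$.

\begin{lemm}\label{lem:gaps}
Under any policy, the expected saving of sensor $k$ in slots $1,\dots,T$ is at most $2R+\E[\sum_\ell w_{\lambda_k}(\ell)]$, where the sum is over its gaps. For a predetermined command sequence, the expected saving is $\sum_\ell w_{\lambda_k}(\ell)+O(1)$, provided that $\lambda_k=1$ or that actual commands to the sensor are at least $D-1$ slots apart.
\end{lemm}
\begin{proof}
By \eqref{eq:battery} with $B=1$, a command in slot $t$ gives $b_k(t+1)=e_k(t)$, whether or not it succeeds. If the next command is in slot $t+\ell$, it succeeds exactly when one of $e_k(t),\dots,e_k(t+\ell-1)$ equals one. These arrivals affect no observation before that command. Hence, given that consecutive commands occur in slots $t$ and $t+\ell$, the second succeeds with probability $f_{\lambda_k}(\ell)$.

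The total saving from one update until the next is at most $R$, with equality if they are at least $D-1$ slots apart. The initial age and the first command contribute at most $2R$. This proves both statements for $\lambda_k<1$. If $\lambda_k=1$, every command after the first succeeds, and a gap $\ell$ that follows an update saves exactly $w_1(\ell)$.
\end{proof}

\subsection{Choosing the Harvesting Rates}
We fix the multiplier $\mu=\min\{1,R/3\}$ and write $\nu=\mu/R\le1/3$.

\begin{lemm}\label{lem:rates}
Let $G$ be $\{\tau\}$ or $\{\tau,\tau+1\}$ with $\tau\ge D-1$, or let $G=\{1,2\}$ and $\tau=1$. Let $0<\eta\le\mu/2$. In time polynomial in $\log\tau$ and $\log(1/\eta)$, one can find a rational rate $\lambda\ge\sqrt{\nu/2}/\tau$ for which some number $g$ satisfies
\begin{align}
w_\lambda(\ell)&\le\mu+g\ell-\frac{\mu}{48\tau^2}\dist(\ell,G)&&\text{for all integers }\ell\ge1,\label{eq:up}\\
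w_\lambda(\ell)&\ge\mu-\eta+g\ell&&\text{for all }\ell\in G.\label{eq:low}
\end{align}
The number $g$ can be computed to any polynomial number of bits in polynomial time. If $\tau<D-1$, then $\lambda=1$.
\end{lemm}
\begin{proof}
If $\tau<D-1$, then $G=\{1,2\}$, $D\ge3$, and $\mu=1$. Take $\lambda=1$ and $g=D-2$. Then $w_1(\ell)=1+g\ell$ for $\ell=1,2$, and each later increment of $w_1$ is at most $g-1$, as required.

Now let $\tau\ge D-1$. The line through the points of $f_\lambda$ at $j$ and $j+1$ has slope $\lambda(1-\lambda)^j$ and intercept
\[
I_j=1-(1-\lambda)^j(1+j\lambda)=\Pr\{\mathrm{Binomial}(j+1,\lambda)\ge2\}.
\]
If $G=\{\tau,\tau+1\}$, let $\Lambda$ be this line for $j=\tau$. If $G=\{\tau\}$, let $\Lambda$ be the average of the lines for $j=\tau-1$ and $j=\tau$. In both cases, the intercept $J$ of $\Lambda$ satisfies $J\le I_\tau\le2J$. As a function of $\lambda$, it is increasing and $(\tau+1)$-Lipschitz, and it runs from $0$ to at least $1/2$. Bisection, with powers evaluated by rounded repeated squaring, therefore finds a rational $\lambda\in(0,1)$ with $\mu-\eta\le RJ\le\mu$ in the stated time.

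We have $\nu/2\le I_\tau\le\binom{\tau+1}2\lambda^2\le\tau^2\lambda^2$. Also, $I_\tau\le2/3$ gives
\[
e^{-\tau\lambda}(1+\tau\lambda)\ge(1-\lambda)^\tau(1+\tau\lambda)\ge1/3 .
\]
Hence $\tau\lambda\le3$ and $(1-\lambda)^\tau\ge1/12$. The sequence $\Lambda(\ell)-f_\lambda(\ell)$ is convex and vanishes on $G$. At the two integers adjacent to $G$, it is at least $\lambda^2(1-\lambda)^\tau/2\ge\nu/(48\tau^2)$. By convexity, it is at least $\nu\dist(\ell,G)/(48\tau^2)$ at every integer $\ell\ge1$. Multiplying by $R$ and letting $g$ be the slope of $R\Lambda$ gives \eqref{eq:up} and \eqref{eq:low}.
\end{proof}

\subsection{Limits on the Optimality Gap}
Let $\tau_0$ be the odd number among $D-1$ and $D$. The next theorem covers every rational $\Gamma\in(0,1/D)$, and every rational $\Gamma\in(0,1)$ when $D=2$.

\begin{theorem}\label{thm:main}
Fix $\Delta^{\max}=D\ge2$ and $\delta>0$. Consider networks with $B=1$ and $p_k=1$ for all $k$, in either of two regimes: $N=1$, or $N=\Gamma K$ for a fixed rational $\Gamma\in(0,1/\tau_0)$. In each regime:
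\begin{enumerate}
\item[(a)] Computing $\bar C^\star$ within $2^{-K^\delta}$ is PSPACE-hard.
\item[(b)] Computing $\bar C^\star$ within $K^{-1-\delta}$ is NP-hard, even if every nonzero rate is at least $K^{-\delta}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take an admissible instance $G_1,\dots,G_n$ with largest gap $\tau_{\max}$, where $G_1=\{\tau_1\}$ and $\tau_1$ is a power of two. Add a \textit{filler} task with gap set $\{1,2\}$ and $(N-1)\tau_0$ \textit{padding} tasks with gap set $\{\tau_0\}$.

The \textit{counter} of a task is the number of slots since its previous service. Call a slot \textit{perfect} if exactly $N$ tasks are served, each served task has its counter in its gap set, and each unserved task has its counter below its largest gap. A \textit{perfect run} is a sequence of consecutive perfect slots, starting from arbitrary counters. Within a perfect run, each rigid task is served exactly on a residue class modulo its gap.

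If the instance is feasible, there is an infinite perfect run. Indeed, serve the filler in the slots that the schedule leaves free, and serve $N-1$ padding tasks in each class modulo $\tau_0$. The filler has gaps in $\{1,2\}$ because the schedule never uses two consecutive slots.

If the instance is infeasible, we claim that there is no perfect run of length
\[
W=\tau_0\tau_1+1+\begin{cases}\tau_{\max}^2,&\text{if all $n$ tasks are rigid},\\ 2\prod_{k=1}^n\max G_k,&\text{otherwise}.\end{cases}
\]
Suppose that such a run exists. Since $\tau_0$ and $\tau_1$ are coprime, task $1$ is served in every class modulo $\tau_0$. Each class therefore carries at most $N-1$ padding tasks, and hence exactly $N-1$. Thus each slot serves exactly one task that is not a padding task. The filler cannot be skipped twice in a row, so the services of the original tasks are at least two apart within the run.

If the original tasks are rigid, any conflict between two of their residue classes recurs with period at most $\tau_{\max}^2$ and would appear in the run. Hence these classes form a schedule. Otherwise, the counter vector of the original tasks and the filler repeats within the run, and repeating the segment in between gives a schedule. This proves the claim.

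Set $\kappa=\mu/(48\tau_{\max}^2)$, $\gamma=\kappa/(2W)$, and $\eta=\gamma/(4N)$. Replace each task, including the filler and the padding tasks, by a sensor from Lemma~\ref{lem:rates}, with slope $g_k$. Add sensors with rate zero to reach a total of $K$. This is possible when $K\ge n+1$ in the first regime, and when $\Gamma K$ is an integer and $K(1-\Gamma\tau_0)\ge n+1$ in the second. Each added sensor saves at most $2R$ in total. Define the Lagrangian bound
\[
U_0=N\mu+\textstyle\sum_kg_k .
\]

If the instance is feasible, command the sensors according to an infinite perfect run. By Lemma~\ref{lem:gaps} and \eqref{eq:low},
\begin{equation}\label{eq:yes}
U^\star\ge U_0-N\eta=U_0-\gamma/4 .
\end{equation}

If it is infeasible, consider any realization of any policy over $T$ slots. Let $Y$ be the number of slots in which fewer than $N$ task sensors are commanded. Let $Z$ be the sum of $\dist(\ell,G_k)$ over all task sensors $k$ and all their gaps $\ell$. A gap that is too short makes at most one slot imperfect, and a gap that is too long makes at most $\ell-\max G_k+1$ slots imperfect. Hence there are at most $Y+2Z$ imperfect slots. By the claim, $Y+2Z\ge\lfloor T/W\rfloor$. Therefore,
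\begin{align*}
\sum_k\sum_\ell w_{\lambda_k}(\ell)
&\overset{(i)}{\le}\mu(NT-Y)+T\sum_kg_k-\kappa Z+O(1)\\
&\overset{(ii)}{\le}U_0T-\frac\kappa2(Y+2Z)+O(1)\le(U_0-\gamma)T+O(1),
\end{align*}
where $(i)$ follows from \eqref{eq:up}, $(ii)$ follows from $\kappa\le\mu$, and the $O(1)$ terms depend only on the network. By Lemma~\ref{lem:gaps},
\begin{equation}\label{eq:no}
U^\star\le U_0-\gamma .
\end{equation}

We can compute $U_0$ within $\gamma/10$ in polynomial time. By \eqref{eq:yes} and \eqref{eq:no}, an estimate of $\bar C^\star$ within $\gamma/(4K)$ thus decides feasibility.

For the instances of Proposition~\ref{pro:two}(a), $\log(1/\gamma)$ is polynomially bounded and independent of $K$. A polynomially large $K$ then satisfies $2^{-K^\delta}\le\gamma/(4K)$, which proves (a). For the instances of Proposition~\ref{pro:two}(b), $1/\gamma$ and $\tau_{\max}$ are polynomially bounded. A polynomially large $K$ then satisfies $K^{-\delta}\le\min\{\gamma/4,\sqrt{\nu/2}/\tau_{\max}\}$, which proves (b).
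\end{proof}

Theorem~\ref{thm:main} concerns the optimal cost. It also limits policies that come with no formula for their cost.

\begin{cor}
Consider the networks of Theorem~\ref{thm:main}. Suppose that a randomized polynomial-time algorithm, given the network, fixes a polynomially bounded horizon $T$ and controls the network for $T$ slots. If its expected AoI, averaged over the sensors and these slots, is always within $K^{-1-\delta}$ of $\bar C^\star$, then $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{cor}
\begin{proof}
The average AoI of a run lies in $[1,D]$. By Hoeffding's inequality, polynomially many independent simulations estimate $\bar C^\star$ within $2K^{-1-\delta}$ with probability at least $2/3$. For large $K$, this error is below $K^{-1-\delta/2}$, so Theorem~\ref{thm:main}(b) applies with $\delta/2$.
\end{proof}

\section{Tightness and Comparison with Exact Battery Knowledge}
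In this section, $B=1$, $p_k=1$, and $\Delta^{\max}=2$, while $N$ is arbitrary. The saving of sensor $k$ in slot $t$ is then $d_k(t)$, so the gain is the number of updates per slot. The arguments are standard, and we include them to locate Theorem~\ref{thm:main}. The first is a state-space search, the second is a round-robin packing in the spirit of windows scheduling \cite{bl}, and the third is an interchange argument of the kind used for finite-source queues \cite{kameda}.

\begin{Pro}
For these networks, $\bar C^\star$ can be computed within $\epsilon$ in space polynomial in the input length and $\log(1/\epsilon)$.
\end{Pro}
\begin{proof}
Let $M_T$ be the maximum of $\sum_k\sum_\ell f_{\lambda_k}(\ell)$ over all command sequences of length $T$ that respect the budget, counting only gaps between actual commands. By the proof of Lemma~\ref{lem:gaps}, any policy obtains at most $M_T+K$ expected updates in a block of $T$ slots. Repeating a maximizing sequence obtains at least $M_T$ per block. Hence $|\bar C^\star-(2-M_T/(KT))|\le1/T$.

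Take $T=\lceil4/\epsilon\rceil$. A nondeterministic machine can guess the sequence slot by slot, storing only the slot index, the $K$ counters, and the running sum, with each term rounded within $\epsilon/4$. Savitch's theorem and binary search give the maximum rounded sum in polynomial space.
\end{proof}

\begin{Pro}
For these networks, one can compute in polynomial time a policy $\pi$, together with its cost, such that $\bar C_\pi-\bar C^\star\le(3+\ln K)/K$.
\end{Pro}
\begin{proof}
Let $y_{k,\ell}\ge0$, for $1\le\ell\le K$, represent the rate of gaps of length $\ell$ at sensor $k$. Maximize $\sum_{k,\ell}f_{\lambda_k}(\ell)y_{k,\ell}$ subject to $\sum_\ell\ell y_{k,\ell}\le1$ for each $k$ and $\sum_{k,\ell}y_{k,\ell}\le N$. Longer gaps have rate at most $1/K$ per sensor, so $U^\star$ exceeds the value of this linear program by at most one.

An optimal basic solution has at most $K+1$ nonzero variables, including the slack variables. Hence, with at most one exception, each sensor is either unused or has a single nonzero rate $y_{k,\ell_k}=1/\ell_k$. Discard the unused sensors and the exception, losing at most one.

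Sort the remaining sensors by increasing $\ell_k$ and form groups in this order. Group $j$ takes the next $m_j$ sensors, where $m_j$ is the gap $\ell_k$ of its first member; the last group may be incomplete. Serve each group in round-robin order with period $m_j$, using at most one command per slot. No sensor loses gain, because $f_\lambda(\ell)/\ell$ is nonincreasing.

Every group but the last has total rate at least $m_j/m_{j+1}\ge1-\ln(m_{j+1}/m_j)$ in the linear program. Summing shows that there are at most $N+1+\ln K$ groups. Keep at most $N$ of them; each discarded group has gain at most one. The total loss is at most $3+\ln K$, and the gain of the resulting policy is the sum of $f_{\lambda_k}(m_j)/m_j$ over the retained sensors.
\end{proof}

\begin{Pro}
Suppose that, in these networks, the edge node observes all battery levels in every slot. Then it is optimal to command as many nonempty sensors as the budget allows, in decreasing order of $\lambda_k$.
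\end{Pro}
\begin{proof}
Let $V_T(F)$ be the maximum expected number of updates in $T$ slots when $F$ is the set of nonempty sensors. Let $\tilde V_T(F)=\E[V_T(F\cup E)]$, where $E$ is the set of sensors that harvest in one slot. Then
\begin{equation}\label{eq:dp}
V_{T+1}(F)=\max_{A\subseteq F,\ |A|\le N}\{|A|+\tilde V_T(F\setminus A)\}.
\end{equation}
Write $F+i$ for $F\cup\{i\}$. Under identical commands and arrivals, one extra initial energy unit yields zero or one extra update. Thus $0\le V_T(F+i)-V_T(F)\le1$, and the same holds for $\tilde V_T$.

We show by induction that $V_T(F+j)\ge V_T(F+i)$ whenever $i,j\notin F$ and $\lambda_i\ge\lambda_j$. This is trivial for $T=0$. Assume it for $T$, and let $F'=F\cup(E\setminus\{i,j\})$. Then
\begin{align*}
\tilde V_T(F+j)-\tilde V_T(F+i)
={}&(\lambda_i-\lambda_j)\,\E[V_T(F'+i+j)-V_T(F'+i)]\\
&+(1-\lambda_i)\,\E[V_T(F'+j)-V_T(F'+i)]\ge0 .
\end{align*}
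Exchanging $i$ and $j$ in an optimal action for $F+i$ gives the claim for $T+1$. By these two properties of $\tilde V_T$, the maximum in \eqref{eq:dp} is attained by commanding as many sensors as possible and leaving those with the lowest rates. The rule is therefore optimal for every horizon.
\end{proof}

\section{Conclusion}
We proved that computing the optimal on-demand AoI under partial battery knowledge is PSPACE-hard at exponentially small accuracy and NP-hard at accuracy $K^{-1-\delta}$. This holds with unit batteries, permanent requests, and any fixed age cap, for one command per slot or a sufficiently small fixed normalized budget. When the age cap is two, the first problem is PSPACE-complete, the best polynomial-time exponent of the gap is $1$ up to a logarithmic factor unless $\mathrm P=\mathrm{NP}$, and exact battery knowledge reduces optimal control to sorting. We have not determined whether a gap of order $1/K$ is attainable for general requests, age caps, and battery sizes, or whether the hardness persists for each fixed $B\ge2$.

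\end{document}
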